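# Expectation Propagation versus Variational Inference under Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the advantage of expectation propagation (EP) over variational inference (VI) is large enough to survive differential privacy. We consider a Gaussian prior and $N$ convex, $L$-Lipschitz negative log-likelihoods, with no smoothness assumption. For a fixed point with covariance $\Sigma$, the answer is governed by $s=L\sqrt{\operatorname{tr}\Sigma}$. For small $s$, the EP covariance is within $O(s)$ of the VI covariance in relative Frobenius norm, uniformly in $N$ and the dimension. In generalized linear models, the mean and covariance of stochastic EP (SEP) are within $O(s\log N)$ of those of VI, and clipping amounts to reweighting the data. Both rates are sharp. We then show that, near any such dataset with small $s/\epsilon$, every $(\epsilon,\delta)$-private algorithm has error $\Omega(s/\epsilon)$. Thus, up to a logarithm, the three methods differ by less than the cost of privacy, even when the posterior is far from Gaussian.

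## 1 Introduction

VI fits a Gaussian to a posterior by minimizing the reverse KL divergence, and the fit is often overconfident. EP (Minka, 2001) matches moments one likelihood term at a time, and often reports better uncertainties. SEP (Li et al., 2015) is a version of EP that stores a single averaged factor.

Vinaroz and Park (2022) privatize SEP by clipping its natural parameters and adding Gaussian noise. Their reason for choosing SEP is the quality of its uncertainties, and their analysis bounds the effect of one noisy update. This leaves an earlier question open: *is the difference between SEP and VI larger than the error that privacy forces?*

There is a reason to doubt it. EP departs from VI because including one likelihood term changes the distribution under which that term is evaluated. Accurate private release requires that one term change very little. However, all $N$ small departures add up, whereas privacy only hides about $1/\epsilon$ records. To compare the two, we need a bound on the sum that does not grow polynomially with $N$.

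Our contributions are as follows.

- We bound the gap between the EP and VI covariances for arbitrary convex Lipschitz losses, with universal constants. The result covers full and diagonal Gaussians, and has a counterpart for SEP and clipped SEP (Thm. 3.1).
- For generalized linear models (GLMs), we bound the whole gap (Thm. 3.2). We compare it with a lower bound for private algorithms that involves the same dataset-dependent quantity (Thm. 4.1).
- We give examples that attain the bounds. In one, EP and SEP report $\pi/4$ of the posterior variance, although the correct variance can be released privately.

Sec. 2 gives the background. Sec. 3 bounds the gap, and Sec. 4 compares it with the cost of privacy. We discuss related work in Sec. 5 and the examples in Sec. 6. The proofs of the theorems are in the Appendix.

## 2 Background

The prior $p_0$ is a nondegenerate Gaussian on $\mathbb R^d$. The dataset $\mathcal D$ has $N\ge2$ records. Record $n$ has likelihood $e^{-\ell_n(\theta)}$, where **$\ell_n$ is convex and $L$-Lipschitz**. Logistic, hinge, Huber and quantile losses with bounded features are examples.

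### 2.1 Expectation propagation

A *site* is a function $f_n(\theta)=\exp(\eta_n^\top\theta-\frac12\theta^\top\Lambda_n\theta)$. Given a proper Gaussian *cavity* $q_{-n}$, the *tilted distribution* is $\tilde p_n\propto q_{-n}e^{-\ell_n}$. Moment matching sets
$$f_n\propto\operatorname{proj}[\tilde p_n]/q_{-n},\tag{1}$$
where $\operatorname{proj}$ returns the Gaussian with the same mean and covariance. An *EP fixed point* is a Gaussian $q\propto p_0\prod_nf_n$ for which (1) holds with $q_{-n}\propto q/f_n$.

### 2.2 Stochastic EP and clipping

SEP writes $q\propto p_0f^N$ and uses the cavity $q/f$ for every record. It moves $f$ towards the site (1) of a random record. The clipping step of Vinaroz and Park first multiplies $(\eta_n,\Lambda_n)$ by a number $w_n\in(0,1]$. The expected update vanishes when
$$f^N\propto\prod_nf_n^{w_n}.$$
We then call $q$ a *fixed point of clipped SEP* with weights $w$. Our results hold whatever rule determines the weights. For EP and unclipped SEP we put $w_n=1$.

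### 2.3 Variational inference

For weights $w$ and a vector $r$, let
$$p_{w,r}(\theta)\propto e^{-V(\theta)}:=p_0(\theta)\exp\Big(r^\top\theta-\sum_nw_n\ell_n(\theta)\Big).$$
The posterior is $p_{1,0}$. The *VI solution* $q^*_{w,r}$ minimizes $\mathrm{KL}(q\|p_{w,r})$ over Gaussians. For $q=\mathcal N(m,S^2)$ with $S\succ0$, this divergence equals, up to a constant,
$$F(m,S)=\mathbb E\,V(m+SZ)-\log\det S,\qquad Z\sim\mathcal N(0,I).$$
The function $F$ is smooth and strongly convex (see Challis and Barber, 2013). Its minimizer is characterized by $\mathbb E_q\nabla V=0$ and $\mathbb E_q\nabla^2V=S^{-2}$ (Opper and Archambeau, 2009). Hessians of nonsmooth convex functions are understood as matrix-valued measures.

### 2.4 Differential privacy

An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(\mathcal D)\in E]\le e^\epsilon\Pr[\mathcal M(\mathcal D')\in E]+\delta$ for every event $E$ and all datasets that differ by replacing one record. If $k$ records are replaced, iteration gives the same inequality with parameters $(k\epsilon,\,ke^{k\epsilon}\delta)$.

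## 3 Our result: EP and SEP nearly solve the variational problem

| Symbol | Meaning |
|---|---|
| $c,\ C$ | Positive universal constants, which may change from line to line |
| $\lvert\cdot\rvert,\ \lVert\cdot\rVert,\ \lVert\cdot\rVert_F$ | Euclidean, operator and Frobenius norms |
| $\varphi,\ \bar\Phi$ | Standard normal density and upper tail |
| $\mathrm{mean}_\Sigma(q_1,q_2)$ | $\lvert\Sigma^{-1/2}(m_1-m_2)\rvert$, for $q_i=\mathcal N(m_i,\Sigma_i)$ |
| $\mathrm{cov}_\Sigma(q_1,q_2)$ | $\lVert\Sigma^{-1/2}(\Sigma_1-\Sigma_2)\Sigma^{-1/2}\rVert_F$ |
| $\Delta_\Sigma$ | The metric $(\mathrm{mean}_\Sigma^2+\mathrm{cov}_\Sigma^2)^{1/2}$ |

When $\Sigma_1$ and $\Sigma_2$ are within a constant factor of $\Sigma$, both KL divergences between $q_1$ and $q_2$ are within a constant factor of $\Delta_\Sigma^2$.

### 3.1 General convex losses

**Theorem 3.1 (Fixed points are approximate VI solutions).** *Let $q=\mathcal N(m,\Sigma)$ be a fixed point of EP, SEP or clipped SEP, with weights $w$. Suppose $s:=L\sqrt{\operatorname{tr}\Sigma}\le c$. There is a vector $r$ with $|\Sigma^{1/2}r|\le4s$, and with $r=0$ for EP, such that*
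$$\mathrm{cov}_\Sigma(q,q^*_{w,r})\le Cs.$$
*Moreover, the slightly narrower Gaussian $q^\flat=\mathcal N(m,\Sigma(I+L^2\Sigma)^{-2})$ satisfies*
$$\mathrm{KL}(q^\flat\|p_{w,r})\le\mathrm{KL}(q^*_{w,r}\|p_{w,r})+Cs^2.$$
*The same holds if the prior is diagonal and all the methods are restricted to diagonal Gaussians.*

The proof is in Appendix A, and its outline is as follows. We couple each tilted distribution to $q$, and use the gradient of $\ell_n$ at the tilted sample as an approximate subgradient for the VI objective. We bound the resulting errors in terms of the site precisions. The weighted site precisions sum to at most $\Sigma^{-1}$, so $N$ drops out. The main difficulty is that $\ell_n$ may have curvature in a region that the tilted distribution rarely visits. Narrowing $q$ to $q^\flat$ deals with this.

### 3.2 Generalized linear models

**Definition 3.1.** A *GLM dataset* has $\ell_n(\theta)=h_n(x_n^\top\theta)$, where $|x_n|\le L$ and $h_n$ is convex and $1$-Lipschitz. We put $\rho=1$ if every $h_n$ is smooth with $|h_n'''|\le h_n''$, as in logistic regression. Otherwise we put $\rho=\log(eN)$.

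**Theorem 3.2 (The gap in GLMs).** *For a GLM dataset, let $q$ be as in Thm. 3.1, with full covariances, and suppose $s\sqrt\rho\le c$. Put $q^*=q^*_{w,0}$. Then*
$$\begin{aligned}
\text{EP:}\quad&\mathrm{cov}_\Sigma(q,q^*)\le Cs,&&\mathrm{mean}_\Sigma(q,q^*)\le Cs\sqrt\rho,\\
\text{SEP, clipped or not:}\quad&\mathrm{cov}_\Sigma(q,q^*)\le Cs\sqrt\rho,&&\mathrm{mean}_\Sigma(q,q^*)\le Cs\rho.
\end{aligned}$$
*In particular, both KL divergences between $q$ and $q^*$ are at most $Cs^2\rho^2$.*

The proof, in Appendix B, combines Thm. 3.1 with a lower bound on the growth of $F$ around its minimizer.

### 3.3 Remarks on the theorems

**Size of $s$.** If $\Sigma$ is of order $I/N$, then $s^2$ is of order $dL^2/N$. Every fixed point has covariance at most that of the prior, so a sufficiently concentrated prior also guarantees the hypothesis.

**What clipping does.** In a GLM, clipped SEP is approximately VI for the tempered posterior $p_0\prod_ne^{-w_n\ell_n}$. Within the error of Thm. 3.2, any regularizing effect of clipping on a fixed point is the effect of these weights.

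**Why the hypothesis concerns $\Sigma$.** A small VI covariance would not suffice. Take $d=1$, and give half of the records each of the losses $|\theta|\pm2\theta$. Against the cavity $\mathcal N(0,v)$ with $v=6\log N$, the tilted laws are $\mathcal N(\mp v,v)$, reweighted only on a tail of mass at most $e^{-v/2}$. For large $N$ the site precisions are therefore at most $N^{-2}$, and the linear parameters cancel. A centered prior with precision $1/v-O(1/N)$ thus gives an SEP fixed point with variance about $6\log N$. The VI variance is $O(N^{-2})$.

## 4 Quantitative analysis: the gap and the cost of privacy

A private algorithm can be exact on one dataset by ignoring its input. We therefore measure the cost of privacy on a small neighborhood of a given dataset.

**Definition 4.1.** Let $\mathcal D$ be a GLM dataset whose VI solution has covariance $\Sigma_*$, with orthonormal eigenvectors $e_1,\dots,e_d$. Put $s_*=L\sqrt{\operatorname{tr}\Sigma_*}$ and $k=\lceil1/\epsilon\rceil$. For $\sigma\in\{\pm1\}^d$, form $\mathcal D_\sigma$ by adding, for each $j$, $k$ records with the linear loss $-\sigma_jLe_j^\top\theta$. Let $q^*_\sigma$ be its VI solution. In this section $\rho$ refers to these datasets of size $N+kd$.

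For an algorithm $\mathcal M$ that outputs a Gaussian, and targets $q_\sigma$, define
$$\mathrm{Err}(\mathcal M;q_\cdot)^2=2^{-d}\sum_\sigma\mathbb E\,\Delta_{\Sigma_*}(\mathcal M(\mathcal D_\sigma),q_\sigma)^2.$$

**Theorem 4.1 (The cost of privacy near a dataset).** *Let $0<\epsilon\le1$, $\delta\le\epsilon/30$ and $s_*\sqrt\rho\le c\epsilon$. Every algorithm that is $(\epsilon,\delta)$-DP on GLM datasets satisfies*
$$\mathrm{Err}(\mathcal M;q^*_\cdot)\ge c\,s_*/\epsilon.$$
*The bound also holds with either KL divergence in place of $\Delta_{\Sigma_*}^2$.*

The proof is in Appendix C. The added records move the VI mean in every eigendirection, and group privacy prevents the algorithm from reliably finding any of the signs.

**Corollary 4.2 (The choice of target hardly affects the error).** *In this setting, let $q_\sigma$ be fixed points of EP or unclipped SEP on $\mathcal D_\sigma$ that satisfy the hypothesis of Thm. 3.2. For every $(\epsilon,\delta)$-DP algorithm,*
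$$\big|\mathrm{Err}(\mathcal M;q_\cdot)-\mathrm{Err}(\mathcal M;q^*_\cdot)\big|\le C\epsilon\rho\;\mathrm{Err}(\mathcal M;q^*_\cdot).$$
*For EP, the factor $\rho$ improves to $\sqrt\rho$.*

*Proof.* By Appendix C, the covariance of $q^*_\sigma$ is within a factor $2$ of $\Sigma_*$. By Thm. 3.2, that of $q_\sigma$ is then within a factor $4$, so $s\le2s_*$. Hence $\Delta_{\Sigma_*}(q_\sigma,q^*_\sigma)\le Cs_*\rho$, or $Cs_*\sqrt\rho$ for EP. Apply Minkowski's inequality and Thm. 4.1. ∎

The corollary applies to any private algorithm, including DP-SEP with any damping, clipping norm and number of iterations. When $\epsilon\rho$ is small, its error as an estimate of SEP is essentially its error as an estimate of VI.

## 5 Related Work

That EP approaches VI when every site is negligible is a folk theorem, related to the limit of power EP (Minka, 2005). The closest work is Dehaene (2016), who rewrites the site update using Stein's identity. He obtains the folk theorem in limits where all tilted distributions approach the global approximation. Lemma A.1 uses the same identities. To our knowledge, the finite-sample bounds on fixed points, their sharpness, and the comparison with privacy are new.

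Dehaene and Barthelmé (2015, 2018) compare EP with the posterior and the Laplace approximation for smooth sites and large datasets. Their 2015 rates are one-dimensional and assume strongly log-concave terms with bounded log-derivatives of orders three to six. In that regime they are finer than ours. Our bounds allow kinks, growing dimension and non-Gaussian limits. Cunningham et al. (2011) observed that repeating a factor degrades EP, which is the effect in Sec. 6.1.

Private VI was developed by Jälkö et al. (2017). Thm. 4.1 follows the local view of Asi and Duchi (2020) and uses the private Assouad method (Acharya et al., 2021). We also use Föllmer's process (Lehec, 2013; Mikulincer and Shenfeld, 2024), one step of the proximal sampler (Lee et al., 2021), and the linear response of VI (Giordano et al., 2018).

## 6 Examples

Both examples are computed analytically. The dimension $d$ is fixed but arbitrary. Each record involves one coordinate, so the VI solution is a product.

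### 6.1 Laplace likelihoods

For each coordinate $j$, take $n$ records with loss $L|\theta_j|$, and let $L\to0$. Put $\alpha=\sqrt{2/\pi}$. By the implicit function theorem, there is $\lambda=\alpha L+O(L^2)$ for which the density proportional to $\exp(-L|t|-(1-\lambda)t^2/2)$ has variance $1$. Under this density, integration by parts and a first-order expansion give
$$\lambda=L\,\mathbb E|t|=\alpha L-(1-3/\pi)L^2+O(L^3).$$
Choose $n$ with $\lambda_0:=1-n\lambda\in[\lambda,2\lambda)$, and take the prior $\mathcal N(0,I/\lambda_0)$. Then $\mathcal N(0,I)$ is an EP fixed point, with $s=L\sqrt d$.

The VI standard deviation $S$ solves $\lambda_0S^2+nL\alpha S=1$, so
$$S=1-\frac{1-3/\pi}{\alpha}L+O(L^2).$$
The covariance gap is of order $s$. Thus the covariance bound in Thm. 3.1 is sharp in every dimension.

Now let $d=1$. All records are identical, so this is also an SEP fixed point. Since $nL\to1/\alpha$, the posterior tends to a Laplace law with variance $4/\pi$. EP, SEP and VI therefore all report a fraction $\pi/4$ of the true variance in the limit.

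Privacy does not force this error. Gopi et al. (2022, Thm. 4.1) show that two $\lambda_0$-strongly log-concave laws whose log-ratio is $2L$-Lipschitz are no easier to distinguish than unit Gaussians at distance $2L/\sqrt{\lambda_0}$. Here that distance is $O(\sqrt L)$. By composition (Dong et al., 2022), $\lceil L^{-1/2}\rceil$ posterior samples satisfy Gaussian differential privacy with parameter $O(L^{1/4})$. Their sample variance tends to $4/\pi$ in probability.

### 6.2 Hinge losses with a distant kink

This example shows that both logarithmic factors for SEP are necessary. Let $u\to\infty$, $\kappa=u^{-3}$ and $\zeta=e^{-u^2}$. For each $j$, take $n$ records with loss $\kappa\theta_j+\zeta(\theta_j-u+\kappa)_+$ and $n$ with loss $-\kappa\theta_j$. Thus $N=2dn$, and we take $L=2\kappa$.

Use the cavity $\mathcal N(0,I)$. By Lemma A.1, a record of the first kind has site parameters $(-(1+\lambda)a,\lambda)$ in coordinate $j$, where
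$$a=\kappa+\zeta\bar\Phi(u)(1+O(\zeta)),\qquad\lambda=\zeta\varphi(u)(1+O(\zeta)).$$
A record of the second kind has parameters $(\kappa,0)$.

Put $n'=n(1-1/N)$, and choose the largest $n$ with $n'\lambda<1$. Give each prior coordinate the natural parameters
$$\eta_0=n'((1+\lambda)a-\kappa)=\frac{\bar\Phi(u)}{\varphi(u)}+\kappa+O(\zeta),\qquad\lambda_0=1-n'\lambda=O(\zeta).$$
The cavity is then reproduced exactly. We obtain an SEP fixed point with coordinates $\mathcal N(O(\zeta),1+O(\zeta))$, and $\log N\sim3u^2/2$.

Let $\mathcal N(m,S^2)$ be a coordinate of the VI solution. By Thm. 3.2, $m$ and $S$ are bounded. With $z=(u-\kappa-m)/S$, the VI equations are
$$n\zeta\,\bar\Phi(z)=\eta_0-\lambda_0m,\qquad n\zeta\,S\varphi(z)=1-\lambda_0S^2,$$
where $n\zeta=(1+O(\zeta))/\varphi(u)$. The first gives $z=u-(1+o(1))\kappa$. The second then gives $S=1-(1+o(1))\kappa u$, and so $m=(1+o(1))\kappa u^2$.

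The covariance and mean gaps have orders $s\sqrt{\log N}$ and $s\log N$. In particular, the vector $r$ in Thm. 3.1 cannot be dropped for SEP.

## 7 Conclusions and future work

For convex Lipschitz losses, $L\sqrt{\operatorname{tr}\Sigma}$ controls how far EP and SEP can move from VI. In GLMs, the same quantity divided by $\epsilon$ bounds the error of private algorithms from below. Where accurate private release is possible, the fixed points in our theorems therefore share the overconfidence of VI.

We do not prove that the iterations converge, and we have not optimized the constants. The results do not cover large $s$, where EP may have a real advantage. Nor do they cover nonconvex models such as the neural networks of Vinaroz and Park. Whether a comparable bound holds for those models remains open.

# Appendix

## A Proof of Thm. 3.1

Change variables by $\theta\mapsto\Sigma^{-1/2}(\theta-m)$, so that $q=\mathcal N(0,I)$. All the methods are equivariant under this change when the weights are held fixed. Put
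$$A=L\Sigma^{1/2},\qquad\mathcal E=\{Ay:|y|\le1\},\qquad T=(I+A^2)^{-1}.$$
Then $\nabla\ell_n\in\mathcal E$ almost everywhere, $\|A\|\le\|A\|_F=s$, and $q^\flat=\mathcal N(0,T^2)$. We assume $s\le1/100$.

### A.1 One tilted distribution

Let $\ell$ be convex with $\nabla\ell\in\mathcal E$, and let $X\sim\pi\propto e^{-\ell}\mathcal N(\mu,K)$. Define
$$a=\mathbb E\nabla\ell(X),\qquad G=\operatorname{Cov}(\nabla\ell(X)),\qquad H=\int\pi\,d(\nabla^2\ell),\qquad B=H-G.$$

**Lemma A.1.** *We have*
$$\mathbb EX=\mu-Ka,\qquad\operatorname{Cov}(\nabla\ell(X),X)=BK,\qquad\operatorname{Cov}X=K-KBK.$$
*Moreover $B\succeq0$, $\ BKB\preceq G\preceq A^2$, and $\operatorname{tr}(A^{-1}GA^{-1})\le1$.*

*Proof.* Let $g=\nabla\ell(X)+K^{-1}(X-\mu)$ be the negative score. Integration by parts gives $\mathbb Eg=0$, $\operatorname{Cov}(\nabla\ell(X),g)=H$ and $\operatorname{Cov}(g,X)=I$. This is valid for nonsmooth $\ell$ because $\pi$ is Lipschitz with Gaussian decay. The three identities follow.

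The Brascamp–Lieb inequality states that a log-concave reweighting of $\mathcal N(\mu,K)$ has covariance at most $K$. Hence $B\succeq0$. By the matrix Cauchy–Schwarz inequality, $G\succeq BK(\operatorname{Cov}X)^{-1}KB\succeq BKB$. The remaining bounds follow from $|A^{-1}\nabla\ell|\le1$. ∎

**Lemma A.2.** *There is a coupling of $X$ with $Z\sim\mathcal N(0,I)$ such that*
$$X=\mu+K^{1/2}Z-Ke,\qquad e\in\mathcal E\ \text{almost surely}.\tag{2}$$
*If $I\preceq K\preceq2I$, then also:*

1. *$\mathbb E[\nabla\ell(X)Z^\top]=\bar MK^{1/2}$ for a symmetric $\bar M$ with $B\preceq\bar M\preceq H$;*
2. *$H\preceq2B$;*
3. *$\langle G,W\rangle\le4\sqrt{\operatorname{tr}(AHA)\operatorname{tr}(WHW)}$ for every $W\succeq0$.*

*Proof.* We use Föllmer's process. Let $g_t(y)=-\log\mathbb E\,e^{-\ell(y+\sqrt{1-t}K^{1/2}Z)}$, let $Z_t$ be a Brownian motion with filtration $\mathcal F_t$, and solve
$$dX_t=-K\nabla g_t(X_t)\,dt+K^{1/2}dZ_t,\qquad X_0=\mu.$$
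This is the Doob transform of Brownian motion by $e^{-\ell}$. Thus $X_1\sim\pi$, and given $\mathcal F_t$ its law is proportional to $e^{-\ell}\mathcal N(X_t,(1-t)K)$. Consequently
$$v_t:=\nabla g_t(X_t)=\mathbb E[\nabla\ell(X_1)\mid\mathcal F_t]$$
is a martingale with values in $\mathcal E$. Taking $Z=Z_1$ and $e=\int_0^1v_t\,dt$ proves (2).

By Itô's formula, $dv_t=\Gamma_tK^{1/2}dZ_t$. Here $\Gamma_t=\nabla^2g_t(X_t)$ is the matrix $B$ of the conditional law. Lemma A.1 and the tower property give
$$\Gamma_t\succeq0,\qquad\Gamma_t^2\preceq\frac{A^2}{1-t},\qquad\mathbb E\Gamma_t=H-\mathbb E\operatorname{Cov}(\nabla\ell(X_1)\mid\mathcal F_t).$$
So $B\preceq\mathbb E\Gamma_t\preceq H$, and Itô's isometry proves claim 1 with $\bar M=\int_0^1\mathbb E\Gamma_t\,dt$. It also gives
$$G=\int_0^1\mathbb E[\Gamma_tK\Gamma_t]\,dt\preceq2\int_0^1\mathbb E\Gamma_t^2\,dt.$$
Since $\|\Gamma_t\|\le s/\sqrt{1-t}$, we get $G\preceq4sH$. This proves claim 2.

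For claim 3, write $\Gamma_t=\sum_i\gamma_iu_iu_i^\top$ in an orthonormal eigenbasis. Then $\gamma_i\le|Au_i|/\sqrt{1-t}$, so
$$\sqrt{1-t}\,\langle\Gamma_t^2,W\rangle\le\sum_i\gamma_i|Au_i||Wu_i|\le\sqrt{\operatorname{tr}(A\Gamma_tA)\operatorname{tr}(W\Gamma_tW)}.$$
Take expectations, apply Cauchy–Schwarz, and integrate over $t$. ∎

### A.2 The sites at a fixed point

Write the $n$th cavity as $\exp(b_n^\top\theta-\frac12\theta^\top P_n\theta)$, with $P_n=I-R_n$. Thus
$$(b_n,R_n)=(-\eta_n,\Lambda_n)\ \text{ for EP},\qquad(b_n,R_n)=\frac1N\sum_kw_k(-\eta_k,\Lambda_k)\ \text{ for SEP}.$$
Let $X_n\sim\tilde p_n$. Define $a_n,G_n,H_n,B_n$ as above, with $K=P_n^{-1}$. Lemma A.1 gives $\Lambda_n=(\operatorname{Cov}X_n)^{-1}-P_n\succeq0$. If $(\eta_0,\Lambda_0)$ are the prior parameters, then
$$\eta_0+\sum_nw_n\eta_n=0,\qquad\sum_nR_n=\sum_nw_n\Lambda_n=I-\Lambda_0\preceq I.\tag{3}$$

**Lemma A.3.** *For every $n$:*

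1. *$0\preceq R_n\preceq I/2$ and $\|A^{-1}R_n\|_F\le2$;*
2. *$0\preceq\Lambda_n-B_n\preceq4G_n$ and $H_n\preceq2\Lambda_n$;*
3. *$\eta_n=\Lambda_n\mathbb EX_n-a_n$ and $b_n\in2\mathcal E$;*
4. *under the coupling (2), $X_n=P_n^{-1/2}Z+A\xi_n$ with $|\xi_n|\le4$.*

*Proof.* For SEP, (3) gives $R_n\preceq I/N$. For EP, $\operatorname{Cov}X_n=I$, so Lemma A.1 gives $R_n=\operatorname{Cov}(\nabla\ell_n(X_n),X_n)$. This matrix has norm at most $s$. In both cases $I\preceq P_n^{-1}\preceq2I$.

Lemma A.1 now gives $B_n^2\preceq G_n$ and $\|A^{-1}B_n\|_F\le1$. In particular $P_n-B_n\succeq I/4$. Inverting the covariance formula yields
$$\Lambda_n=B_n+B_n(P_n-B_n)^{-1}B_n.$$
With Lemma A.2, this proves claim 2. It also gives $\|A^{-1}\Lambda_n\|_F\le1+4s\le2$, which completes claim 1.

Since $P_n\mathbb EX_n=b_n-a_n$, we have $\eta_n=(P_n+\Lambda_n)\mathbb EX_n-b_n=\Lambda_n\mathbb EX_n-a_n$. Let $\beta=\max_n|A^{-1}b_n|$. Then $|\mathbb EX_n|\le2s(\beta+1)$, so
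$$\beta\le\max_n|A^{-1}\eta_n|\le1+4s(\beta+1).$$
Hence $\beta\le2$.

Finally, $A\xi_n=P_n^{-1}(b_n-e)$ and $P_n^{-1}=I+R_nP_n^{-1}$. Therefore $|\xi_n|\le3(1+4s)\le4$. ∎

### A.3 The variational objective

Define
$$D_n(y,x)=\ell_n(y)-\ell_n(x)-\nabla\ell_n(x)^\top(y-x)\ge0,$$
$$\psi_n(S)=\mathbb E\,D_n(SZ,X_n),\qquad M_n=\mathbb E[\nabla\ell_n(X_n)Z^\top].$$
Since $D_n(m+SZ,X_n)\ge0$, we have
$$\mathbb E\ell_n(m+SZ)-\mathbb E\ell_n(TZ)\ge a_n^\top m+\langle M_n,S-T\rangle-\psi_n(T).$$

Let $F$ be the objective for $p_{w,0}$, and put $t=\|S-T\|_F$. Bound the prior term below by its tangent at $(0,T)$. For the log-determinant, apply $y-\log(1+y)\ge y^2/(2(1+|y|))$ to the eigenvalues of $T^{-1/2}(S-T)T^{-1/2}$, whose Frobenius norm is at least $t$. This gives
$$F(m,S)-F(0,T)\ge r^\top m+\langle Q,S-T\rangle-\sum_nw_n\psi_n(T)+\frac{t^2}{2(1+t)},\tag{4}$$
where
$$r=-\eta_0+\sum_nw_na_n,\qquad Q=\Lambda_0T+\sum_nw_nM_n-T^{-1}.$$
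We bound the first three terms of (4) in turn.

**First term.** By (3) and Lemma A.3, $r=\sum_nw_n\Lambda_n\mathbb EX_n$. For EP, $\mathbb EX_n=0$, so $r=0$. In general $\mathbb EX_n\in4\mathcal E$, and Cauchy–Schwarz with (3) gives
$$|r|^2\le\sum_nw_n(\mathbb EX_n)^\top\Lambda_n\mathbb EX_n\le16\sum_nw_n\operatorname{tr}(A\Lambda_nA)\le16s^2.$$

**Second term.** By (3),
$$Q=\Lambda_0(T-I)-A^2+\sum_nw_n(M_n-\Lambda_n).$$
The first two matrices each have Frobenius norm at most $s^2$. For the summands, drop the index $n$, put $J_0=P^{-1/2}-I$, and write
$$M-\Lambda=(\bar M-B)-(\Lambda-B)+\bar MJ_0.$$

Let $W$ be symmetric. The two brackets lie between $0$ and $G$, and between $0$ and $4G$, respectively. Their pairings with $W$ have total size at most $5\langle G,(W^2)^{1/2}\rangle$, to which Lemma A.2 applies. Also $J_0^2\preceq R^2\preceq4A^2$, so
$$|\langle\bar MJ_0,W\rangle|\le\sqrt{\operatorname{tr}(J_0\bar MJ_0)\operatorname{tr}(W\bar MW)}\le2\sqrt{\operatorname{tr}(AHA)\operatorname{tr}(WHW)}.$$
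Using $H\preceq2\Lambda$, we obtain
$$|\langle M_n-\Lambda_n,W\rangle|\le C\sqrt{\operatorname{tr}(A\Lambda_nA)\operatorname{tr}(W\Lambda_nW)}.$$
Sum with weights $w_n$, and apply Cauchy–Schwarz and (3). The result is $|\langle Q,W\rangle|\le Cs\|W\|_F$.

**Third term.** Again drop the index $n$. We claim that
$$\psi(T)\le C\operatorname{tr}(A\Lambda A)+C\operatorname{tr}(ARA).\tag{5}$$
By (3), this implies $\sum_nw_n\psi_n(T)\le Cs^2$.

*Step 1: resample $X$ locally.* Let $O=A^{-2}+R$ and $Y=X+O^{-1/2}Z'$, where $Z'$ is an independent standard Gaussian. The law of $X$ given $Y$ is proportional to
$$e^{-\ell}\,\mathcal N(K'(OY+b),K'),\qquad K'=(P+O)^{-1}=A^2T.$$
Draw $X'$ from this law using (2) and a fresh Brownian motion with endpoint $Z''$. Then $X$ and $X'$ are independent and identically distributed given $Y$. Let $B_Y\preceq H_Y$ be the matrices of Lemma A.1 for the conditional law. Since $\mathbb EH_Y=H$,
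$$\mathbb E\,D(X',X)=\mathbb E\operatorname{tr}\operatorname{Cov}(\nabla\ell(X),X\mid Y)=\mathbb E\operatorname{tr}(B_YK')\le\operatorname{tr}(AHA).\tag{6}$$

*Step 2: compare with a Gaussian point.* Put $S_1=K'OP^{-1/2}$. For some $e'\in\mathcal E$,
$$X'-S_1Z=\underbrace{K'OA\xi+K'(b-e')}_{y}+\big(K'O^{1/2}Z'+K'^{1/2}Z''\big).$$
The last bracket is a centered Gaussian, independent of $(X,Z)$, with covariance at least $K'$. Since $K'^{1/2}=AT^{1/2}$, Lemma A.3 gives
$$|K'^{-1/2}y|\le4(1+s^2)+3s^2\le5.$$
Hence, given $(X,Z)$, every closed half-space with $S_1Z$ on its boundary contains $X'$ with probability at least $\bar\Phi(5)$.

The function $D(\cdot,X)$ is nonnegative and convex. It is at least $D(S_1Z,X)$ on the half-space determined by a subgradient at $S_1Z$. With (6), this gives
$$\psi(S_1)\le\frac{\mathbb E\,D(X',X)}{\bar\Phi(5)}\le C\operatorname{tr}(A\Lambda A).\tag{7}$$

*Step 3: move from $S_1$ to $T$.* Put
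$$J=S_1-T=TJ_0+A^2TRP^{-1/2}.$$
The matrix $J_0$ is $R$ times a contraction, and $T$ commutes with $A$. Therefore $\|J\|_F\le2\|R\|_F\le4s$ and $\|AJ\|_F\le2\|AR\|_F$.

For $\tau\in[0,2]$, put $S_\tau=T+\tau J$ and $U=S_\tau^{-1}J$, so that $\|U\|_F\le2\|J\|_F$. For smooth $\ell$, Gaussian integration by parts gives
$$\frac{d^2}{d\tau^2}\mathbb E\ell(S_\tau Z)=\mathbb E\Big[\nabla\ell(S_\tau Z)^\top\big(JZ\,(Z^\top UZ-\operatorname{tr}U)-JUZ\big)\Big]\le5\|AJ\|_F\|J\|_F.$$
Here we used $|\nabla\ell^\top v|\le|Av|$ and $\operatorname{Var}(Z^\top UZ)\le2\|U\|_F^2$. The resulting bound on second differences extends to nonsmooth $\ell$ by mollification. The function $\psi(S_\tau)$ is nonnegative and differs from $\mathbb E\ell(S_\tau Z)$ by an affine function of $\tau$. Thus
$$\psi(T)\le\psi(S_0)+\psi(S_2)\le2\psi(S_1)+20\|AR\|_F\|R\|_F.\tag{8}$$

Finally, write $R=\sum_i\gamma_iu_iu_i^\top$ in an orthonormal eigenbasis. Set $\alpha_i=|Au_i|$ and $k_i=\gamma_i/\alpha_i\ge0$. Since $|A^{-1}u_i|\ge1/\alpha_i$, we have $\sum_ik_i^2\le\|A^{-1}R\|_F^2\le4$. By Hölder's inequality,
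$$\|AR\|_F^2\|R\|_F^2=\sum_i\alpha_i^4k_i^2\,\sum_i\alpha_i^2k_i^2\le\sum_ik_i^2\,\sum_i\alpha_i^6k_i^2\le4\Big(\sum_i\alpha_i^3k_i\Big)^2=4\operatorname{tr}(ARA)^2.$$
Together with (7) and (8), this proves (5).

**Conclusion.** The objective for $p_{w,r}$ is $F_r=F-r^\top m$. By (4),
$$F_r(m,S)-F_r(0,T)\ge\frac{t^2}{2(1+t)}-Cst-Cs^2.$$
For $s\le c$, the right side is at least $-Cs^2$ for all $t$. This is the KL bound. At the minimizer the left side is nonpositive, so $t\le Cs$. Since $\|T-I\|_F\le s^2$, we get $\|S^2-I\|_F\le Cs$.

**Diagonal Gaussians.** Now $A,T,P_n,R_n,\Lambda_n,S$ and $W$ are diagonal. Lemmas A.1 and A.2 are unchanged. Matching marginal variances gives the same formula for $\Lambda_n$, with $\operatorname{diag}B_n$ in place of $B_n$. For EP it gives $R_n=\operatorname{diag}\operatorname{Cov}(\nabla\ell_n(X_n),X_n)$. Since $(\operatorname{diag}B_n)^2\preceq\operatorname{diag}(B_n^2)$, Lemma A.3 holds with $B_n,G_n,H_n$ replaced by their diagonals. Its second claim is only used in pairings with diagonal matrices, so the rest of the proof is unchanged. ∎

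## B Proof of Thm. 3.2

**Lemma B.1.** *For a GLM dataset, suppose that the covariance of $q^*_{w,r}$ is at most $L^{-2}I$. Use coordinates in which $q^*_{w,r}=\mathcal N(0,I)$, and put $t=\|S-I\|_F+|m|/\sqrt\rho$. The objective $F$ for $p_{w,r}$ satisfies*
$$F(m,S)-F(0,I)\ge c\min(t,t^2).\tag{9}$$
*Consequently, if $|b|\sqrt\rho\le c$, the minimizer of $F-b^\top m$ has $t\le C|b|\sqrt\rho$.*

*Proof.* Write $V=V_0+\sum_ng_n(u_n^\top\theta)$. Here $V_0$ is quadratic with Hessian $\Lambda_0$, the $u_n$ are unit vectors, and the $g_n$ are convex and $1$-Lipschitz. Define
$$\nu_n=\int\varphi(z)\,g_n''(dz),\qquad\tilde\nu_n=\int e^{z^2/\rho}\varphi(z)\,g_n''(dz).$$
Stationarity gives $\Lambda_0+\sum_n\nu_nu_nu_n^\top=I$. After multiplying $\rho$ by a large universal constant, we have
$$\sum_n\tilde\nu_nu_nu_n^\top\preceq4I.\tag{10}$$
Indeed, $g_n''$ has mass at most $2$. Splitting at $z^2=\rho$ gives $\tilde\nu_n\le e\nu_n+e^{-\rho/4}$, which suffices when $\rho\ge4\log(eN)$. In the smooth case, $e^{-|z|}g_n''(0)\le g_n''(z)\le e^{|z|}g_n''(0)$. Dominated convergence then gives $\tilde\nu_n\le2\nu_n$ for a universal $\rho$.

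Let $\Psi(m,W)=\mathbb EV(m+(I+W)Z)-\mathbb EV(Z)-\operatorname{tr}W$. This function is convex, nonnegative, and zero at the origin. With $W=S-I$,
$$F(m,S)-F(0,I)\ge\Psi(m,W)+\frac{\|W\|_F^2}{2(1+\|W\|_F)}.\tag{11}$$

*Shifts.* Let $|v|\le1/(10\sqrt\rho)$ and $|y|\le|v|$. Then
$$\frac{\varphi(z-y)}{\varphi(z)}\ge1-|zy|-\frac{y^2}2\ge1-\frac18e^{z^2/\rho}.$$
By (10), $\mathbb E\nabla^2V(Z+v)\succeq I/2$. Hence $\Psi(v,0)\ge|v|^2/4$ on this ball.

*Dilations.* Let $\|W\|_F\le1/(6\rho)$. Put $\chi_n(y)=\mathbb Eg_n(\sqrt{1+y}\,Z_1)$, with $Z_1\sim\mathcal N(0,1)$. Then $\chi_n'(y)$ is half the integral of the $\mathcal N(0,1+y)$ density against $g_n''$. So $\chi_n'(0)=\nu_n/2$, and for $|y|\le1/(2\rho)$,
$$|\chi_n''(y)|\le C\int(1+z^2)e^{z^2/(4\rho)}\varphi(z)\,g_n''(dz)\le C\rho\tilde\nu_n.$$
Apply Taylor's formula at $y=2u_n^\top Wu_n+|Wu_n|^2$, which has size at most $3|Wu_n|$. The terms linear in $W$, including that of $V_0$, sum to $\operatorname{tr}W$. By (10), $\Psi(0,W)\le C\rho\|W\|_F^2$.

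*Combination.* Fix a large universal $C_1$. If $|m|\le C_1\sqrt\rho\|W\|_F$, the last term of (11) proves (9). Otherwise put $\tau=\min(1,1/(5\sqrt\rho|m|))$. Convexity and the two estimates give
$$\frac{\tau^2|m|^2}{16}\le\Psi\Big(\frac{\tau m}2,0\Big)\le\frac\tau2\Psi(m,W)+\frac12\Psi(0,-\tau W)\le\frac\tau2\Psi(m,W)+\frac{\tau^2|m|^2}{32}.$$
Thus $\Psi(m,W)\ge\tau|m|^2/16$, which again proves (9).

For the last assertion, the minimizer of $F-b^\top m$ satisfies $c\min(t,t^2)\le b^\top m\le|b|\sqrt\rho\,t$. ∎

To prove Thm. 3.2, take $r$ from Thm. 3.1. The covariance of $q^*_{w,r}$ is within a factor $2$ of $\Sigma$, so Lemma B.1 applies. By (9) and the KL bound for $q^\flat$,
$$\mathrm{mean}_\Sigma(q,q^*_{w,r})\le Cs\sqrt\rho.$$
With the covariance bound of Thm. 3.1, this settles EP, where $r=0$.

For SEP, apply the last assertion of the lemma to remove $r$, whose norm in these coordinates is at most $Cs$. The VI solution moves by at most $Cs\sqrt\rho$ in $\mathrm{cov}_\Sigma$ and $Cs\rho$ in $\mathrm{mean}_\Sigma$. The triangle inequality finishes the proof. ∎

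## C Proof of Thm. 4.1

The posterior for $\mathcal D_\sigma$ is the distribution $p_{1,r_\sigma}$ for $\mathcal D$, where $r_\sigma=kL\sum_j\sigma_je_j$. Write $q^*_{1,r}=\mathcal N(m_r,\Sigma_r)$ and $|v|_*=|\Sigma_*^{-1/2}v|$. On the convex hull of the $r_\sigma$ we have $|\Sigma_*^{1/2}r|\le ks_*\le2s_*/\epsilon$. Lemma B.1 therefore gives $\Sigma_*/2\preceq\Sigma_r\preceq2\Sigma_*$ there.

By the implicit function theorem, $\partial m_r/\partial r$ is the mean block of the inverse Hessian of $F$. This dominates the inverse of the mean block of the Hessian, which is $(\mathbb E\nabla^2V)^{-1}=\Sigma_r$. Integrating along a segment gives
$$(r-r')^\top(m_r-m_{r'})\ge\tfrac12|\Sigma_*^{1/2}(r-r')|^2,\qquad\text{so}\qquad|m_r-m_{r'}|_*\ge\tfrac12|\Sigma_*^{1/2}(r-r')|.$$

Let $\hat m$ be the mean returned by $\mathcal M$, and let $\hat\sigma$ minimize $|\hat m-m_{r_{\hat\sigma}}|_*$. Write $\lambda_j$ for the eigenvalues of $\Sigma_*$. Then
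$$|\hat m-m_{r_\sigma}|_*^2\ge\frac14|m_{r_{\hat\sigma}}-m_{r_\sigma}|_*^2\ge\frac{k^2L^2}4\sum_j\lambda_j\mathbf 1\{\hat\sigma_j\ne\sigma_j\}.\tag{12}$$

Flipping $\sigma_j$ replaces $k$ records. We have $k\epsilon\le2$ and $ke^2\delta\le1/2$. If $\alpha,\alpha'$ are the probabilities of misidentifying $\sigma_j$ on the two datasets, group privacy gives $1-\alpha\le e^2\alpha'+1/2$. Thus $\alpha+\alpha'\ge1/(2e^2)$. Averaging (12) over $\sigma$ yields
$$\mathrm{Err}(\mathcal M;q^*_\cdot)^2\ge\frac{k^2s_*^2}{16e^2}\ge\frac{s_*^2}{16e^2\epsilon^2}.$$

For the KL versions, minimize over the output covariance. Either divergence is then at least $\frac12\log(1+\frac12|\hat m-m_{r_\sigma}|_*^2)$, which is at least $c\min(1,|\hat m-m_{r_\sigma}|_*^2)$. The right side of (12) is at most $1$, so the same argument applies. ∎
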